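# Strong Mixing of a High-Dimensional Process with Infinite Memory under Dobrushin's Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Motivated by categorical time series, spike trains and parallel dynamics on networks, we ask whether a finite-alphabet process with infinite memory is strongly mixing when its total influence matrix has spectral radius below one. For one variable, this is the one-sided Dobrushin condition. Assuming that the transition probabilities are bounded below, we prove that the process is $\rho$-mixing, however slowly its memory fades. If the influence of lags beyond $m$ is $O(m^{-\gamma})$, then so is the maximal correlation across a gap of length $m$, and this order is optimal for every $\gamma>0$. We also prove a Poincaré inequality for the trajectory. The constants depend on two norms of the powers of the influence matrix, and not otherwise on the number of variables or their degrees. The proof adapts an argument of Bagewadi and Chatterjee, who bound a second eigenvalue through a recursion for the disagreements of a coupling.

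## I. Introduction

Many limit theorems for dependent data assume strong mixing: all events of the past must be nearly independent of all events of the distant future [3]. A model, however, is usually specified by its transition probabilities. In this paper, we derive strong mixing from a standard stability condition on these probabilities.

There is a finite set $V$ of nodes, and each node emits a letter at each time. Changing the letter that node $u$ emitted $k$ steps ago moves the law of the next letter of $v$ by at most $A_{uv}(k)$. The process is stable if $\sum_kA(k)$ has spectral radius below one. Three settings lead to such processes.

**Categorical time series:** Linear and logistic autoregressions of infinite order have this form. Stability gives a unique stationary law [2], while the usual mixing theorems also restrict the tail of the coefficients.

**Spike trains:** In discrete-time Hawkes models, each spike changes later firing probabilities. For a power-law kernel, one would like to know the exponent at which dependence decays.

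**Parallel dynamics on networks:** With finite memory, the process is a Markov chain that is usually not reversible. Hoeffding's inequality for such chains [19] involves an $L^2$ operator norm, which is a maximal correlation.

### A. Main Contribution

We prove that every stable process with transition probabilities bounded below is $\rho$-mixing, and hence strongly mixing (Theorem 1). The rate is optimal for power-law memory. For memory $d$, the bound is $Ce^{-cm/d}$, with constants free of $|V|$ under Assumption 1 below. The same proof gives a Poincaré inequality (Theorem 2).

A bound on total variation cannot give Theorem 1, since the joint law of the past and the distant future may be singular with respect to the product of its marginals (Proposition 1). We instead derive a disagreement recursion for the martingale increments of a test function. The main step shows that large disagreement clusters contribute an operator of small $L^2$ norm.

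### B. Organization

Sec. II reviews earlier work and Sec. III defines the model. Sec. IV reduces the problem to finitely many variables. Sec. V gives the coupling algorithm and the theorems, which are proved in Sec. VI. Sec. VII shows in what respects they are sharp, and Sec. VIII concludes.

## II. Related Literature

To our knowledge, it was not known whether the one-sided Dobrushin condition implies strong mixing, even for a single binary variable with probabilities bounded below.

### A. Processes with Infinite Memory

Under this condition, Fernández and Maillard [2] proved uniqueness and covariance bounds, and Chazottes, Gallo and Takahashi [9] proved Gaussian concentration. These bounds involve the coordinatewise oscillations of the test functions, so they are not uniform over events. Doukhan and Wintenberger [4] obtained a weak dependence property, tested on Lipschitz functions, for general contractive recursions. In that generality strong mixing is false [5].

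Bounds that are uniform over events are available when the variations of the kernel are summable [6] or square summable [7], [8]. For a linear model with coefficients of order $k^{-1-\gamma}$, these conditions mean $\gamma>1$ and $\gamma>1/2$ respectively. The strong mixing theorem of Cheysson and Lang [10] for continuous-time linear Hawkes processes also imposes a moment condition on the kernel.

### B. Spectral Guarantees

For Gibbs measures, Wu [11] proved a Poincaré inequality under Dobrushin's condition on the law of a site given *all* other sites. Peyre [12] bounded maximal correlations through conditional pair correlations. Our hypothesis concerns only the law of a site given its past. Ollivier [13] asked which forms of spectral gap follow from a contractive coupling without reversibility. The entropy contraction theorem of Caputo, Münch and Salez [14] allows non-reversible chains, but needs a coupling of the time reversal.

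Our starting point is the work of Bagewadi and Chatterjee [1]. They couple two copies of a process with memory $d$, bound the disagreement probabilities by a linear recursion in the influence matrices, and deduce a bound on the second eigenvalue. The general passage from couplings to eigenvalues is older [18]. We apply their scheme to an operator norm, which eigenvalues do not control (Proposition 2).

The closest proof is that of Chazottes, Redig and Völlering [15], who combine martingale increments with disagreement percolation for Markov random fields. They need a sufficiently strong exponential moment of the cluster size, and we avoid this requirement. We borrow two further devices. Splitting off an unlikely event and absorbing its contribution comes from Martinelli and Toninelli [16]. Our path counting follows the tree-graph bounds of Aizenman and Newman [17].

## III. Model

The alphabet is $\mathbb Z_q$, and $X(t)=(X_v(t))_{v\in V}$ for $t\in\mathbb Z$. Given the past $x=(x(-k))_{k\ge1}$, the next letters are independent with laws $p_v(\cdot|x)$. We assume that $p_v(a|x)\ge\delta>0$, so $q\le1/\delta$, and that
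$$\|p_v(\cdot|x)-p_v(\cdot|y)\|_{TV}\le\sum_{k\ge1}\sum_{u\in V}A_{uv}(k)\,\mathbf 1\{x_u(-k)\ne y_u(-k)\}.\tag{1}$$
Here the matrices $A(k)$ are nonnegative with finite sum $\bar A=\sum_kA(k)$. We write $\|\cdot\|_\infty$ for the largest row sum of a matrix and $\|\cdot\|_2$ for its spectral norm.

**Assumption 1.** There are $B\ge1$ and $0<\theta<1$ such that $\|\bar A^r\|_\infty\le B\theta^r$ and $\|\bar A^r\|_2\le B\theta^r$ for all $r\ge0$.

Such $B$ and $\theta$ exist exactly when $\bar A$ has spectral radius below one. If all row and column sums of $\bar A$ are at most $\theta$, we may take $B=1$. For $|V|=1$, the assumption is $\sum_kA(k)<1$.

For the stationary process, let $\mathcal P=\sigma(X(t):t\le0)$ and $\mathcal Q_m=\sigma(X(t):t\ge m)$, where $m\ge1$. Define
$$\alpha(m)=\sup_{E\in\mathcal P,\,F\in\mathcal Q_m}|\mathbb P(E\cap F)-\mathbb P(E)\mathbb P(F)|,\qquad
\rho(m)=\sup_{g\in L^2(\mathcal P),\,f\in L^2(\mathcal Q_m)}\operatorname{Corr}(f,g).$$
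Taking indicators gives $4\alpha(m)\le\rho(m)$. Let $\beta(m)$ be the total variation distance between the joint law of this past and future and the product of their laws.

**The mixing problem:** Decide whether Assumption 1 forces $\alpha(m)\to0$, and bound the decay in terms of the matrices $A(k)$.

## IV. Useful Mathematical Structures

The first lemma is standard. Its proof is the recursion used in [1].

**Lemma 1.** *There is a unique stationary process. The process started at time $-N$ from any fixed past converges to it in finite-dimensional distributions as $N\to\infty$.*

*Proof.* By (1), the kernel is continuous on the compact space of pasts, so a stationary process exists. From time $0$ on, couple it with a copy having an arbitrary past, using an optimal coupling at each node. The row vector $e(t)$ of disagreement probabilities satisfies $e(t)\le\sum_ke(t-k)A(k)$. Its coordinatewise upper limit $e$ therefore satisfies $e\le e\bar A$. Iterating gives $e=0$, and both claims follow. ∎

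We may thus fix the past before time $-N$ and work with the *sites* $(t,v)$, $|t|\le N$. Number them $1,\dots,n$ in order of time, breaking ties arbitrarily. Site $j$ has conditional law $p_j(\cdot|X_{<j})$, and (1) becomes
$$\|p_j(\cdot|x)-p_j(\cdot|y)\|_{TV}\le\sum_{i<j}\Gamma_{ij}\mathbf 1\{x_i\ne y_i\}.\tag{2}$$
The entry of $\Gamma$ from $(t,u)$ to $(t+k,v)$ is $A_{uv}(k)$ for $k\ge1$, and all other entries vanish.

**Lemma 2.** *We have $\|\Gamma^r\|_\infty\le B\theta^r$ and $\|\Gamma^r\|_2\le B\theta^r$. If two configurations differ at one site, the ratio of their probabilities is at most $K=\delta^{-1}e^{B/\delta}$.*

*Proof.* Consider a matrix on the sites that is nonnegative and entrywise dominated by a block Toeplitz matrix with nonnegative blocks $W(k)$. Its row sums are at most those of $\sum_kW(k)$. By Young's convolution inequality for each pair of nodes, its spectral norm is at most $\|\sum_kW(k)\|_2$. This applies to $\Gamma^r$, with blocks summing to $\bar A^r$.

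A change at site $i$ multiplies the factor $p_i$ by at most $1/\delta$, and each later factor $p_j$ by at most $1+\Gamma_{ij}/\delta$. This gives the last claim. ∎

Let $\mathcal F_i=\sigma(X_1,\dots,X_i)$. For a real function $f$ of the configuration, put $M_i=\mathbb E[f\,|\,\mathcal F_i]$ and
$$\Delta_i=\max_{a,b}|M_i(X_{<i},a)-M_i(X_{<i},b)|.$$
Then $\Delta_i$ is $\mathcal F_{i-1}$-measurable, $|M_i-M_{i-1}|\le\Delta_i$, and
$$\operatorname{Var}(M_j)\le\sum_{i\le j}\mathbb E\Delta_i^2.\tag{3}$$
Let $\nabla_if(x)\ge0$ be the oscillation of $f$ when $x_i$ varies and the other coordinates are fixed. For a random vector $Z=(Z_i)$, write $\|Z\|^2=\sum_i\mathbb EZ_i^2$.

We will bound $\Delta$ by $\nabla f$. By Lemma 2, undoing $L$ disagreements one at a time may cost a factor $K^L$, which Assumption 1 cannot offset. Large clusters therefore need a separate argument.

## V. Algorithm

The algorithm generates $X$ and, for every site $i$, a copy $Y^i$ perturbed at $i$. It also generates a *cluster* $D_i$ containing all sites where $Y^i$ and $X$ differ. The cluster is deliberately enlarged so that its growth probabilities do not depend on the letters.

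Suppose that the sites before $j$ have been generated, and let $i<j$. Put $p=p_j(\cdot|X_{<j})$, $p'=p_j(\cdot|Y^i_{<j})$, and
$$\sigma=\min\Big\{1,\sum_{s\in D_i,\,s<j}\Gamma_{sj}\Big\},\qquad \nu=\frac{1-\sigma}{1-\|p-p'\|_{TV}}\,\min(p,p').$$
By (2), $\sigma\ge\|p-p'\|_{TV}$. Hence $\nu\le\min(p,p')$, and $\nu$ has mass $1-\sigma$. Define a law $\Lambda$ for the triple $(X_j,Y^i_j,\mathbf 1\{j\in D_i\})$ by
$$\Lambda(a,a,0)=\nu(a),\qquad \Lambda(a,b,1)=\frac{(p-\nu)(a)\,(p'-\nu)(b)}{\sigma}.\tag{4}$$
The second expression is zero if $\sigma=0$. The marginals of $\Lambda$ are $p$, $p'$ and Bernoulli$(\sigma)$, and the rule is symmetric in the two copies.

> **Algorithm 1: Simultaneous perturbations**
>
> **Input:** a nonzero shift $c\in\mathbb Z_q$.
>
> For $j=1,\dots,n$:
>
> 1. Draw $X_j$ from $p_j(\cdot|X_{<j})$.
> 2. Independently for each $i<j$, draw $(Y^i_j,\mathbf 1\{j\in D_i\})$ from (4) conditioned on $X_j$.
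> 3. Whenever $j$ joins $D_i$, independently give it a parent $s\in D_i$, $s<j$, with probability proportional to $\Gamma_{sj}$.
> 4. Start a new copy with $Y^j_{<j}=X_{<j}$, $Y^j_j=X_j+c$ and $D_j=\{j\}$.

The analysis of this coupling yields our main results. For $H\ge1$, define
$$\mathcal E(m,H)=\Big\|\sum_{k\ge1}\big(H^{\min(k,m)/m}-1\big)A(k)\Big\|_2,\qquad \tau(m)=\Big\|\sum_{k\ge m}A(k)\Big\|_2 .$$

**Theorem 1.** *Under Assumption 1, there are $\eta,C>0$, depending only on $\delta,B,\theta$, such that*
$$\rho(m)\le C/H\quad\text{whenever}\quad\mathcal E(m,H)\le\eta.$$
*In particular:*

1. *$\rho(m)\to0$, so the process is strongly mixing.*
2. *If $\tau(m)\le c_0m^{-\gamma}$ for all $m$, where $c_0,\gamma>0$, then $\rho(m)\le C'm^{-\gamma}$ with $C'=C'(\delta,B,\theta,c_0,\gamma)$.*
3. *If $A(k)=0$ for $k>d$, then $\rho(m)\le C(1+\eta/B)^{-m/d}$.*

In the last case, let $P$ be the transition operator of the chain $(X(t),\dots,X(t-d+1))$, with stationary law $\pi$. The norm of $P^{m+d-1}$ on mean-zero functions in $L^2(\pi)$ is at most $\rho(m)$, so it obeys the same bound.

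**Theorem 2.** *Under Assumption 1, there is $C=C(\delta,B,\theta)$ such that every function $f$ of finitely many coordinates of the stationary process satisfies*
$$\operatorname{Var}f\le C\sum_{t\in\mathbb Z}\sum_{v\in V}\mathbb E(\nabla_{(t,v)}f)^2.$$

## VI. Proofs

We first state a recursion for $\Delta$ (Lemma 3), bounds on its two terms (Lemmas 4 and 5), and a smoothing estimate (Lemma 6). We then deduce the theorems. The lemmas are proved in Sec. VI-A.

Fix an integer $L\ge2B/(1-\theta)$. Let $D_i^*$ consist of the first $L+1$ sites of $D_i$, or all of them if there are fewer. For a vector $Z$ of nonnegative functions of $X$, define
$$G_i^c=\mathbb E\big[|f(X)-f(Y^i)|\,\mathbf 1\{|D_i|\le L\}\,\big|\,\mathcal F_{i-1}\big],$$
$$(T^cZ)_i=\mathbb E\Big[\mathbf 1\{|D_i|>L\}\sum_{j\in D_i^*}Z_j\,\Big|\,\mathcal F_{i-1}\Big],$$
where $c$ is the shift used in Algorithm 1.

Fix also deterministic weights $\omega_1\ge\dots\ge\omega_n>0$. Put $\omega Z=(\omega_iZ_i)_i$ and $(\Gamma_\omega)_{ij}=\omega_i\Gamma_{ij}/\omega_j$. We assume that $\varepsilon:=\|\Gamma_\omega-\Gamma\|_2\le1$, so $\|\Gamma_\omega\|_2\le B+1$. Below, $C_L$ depends only on $L,\delta,B$, and
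$$\kappa=\frac{B^4}{\delta(1-\theta)^7}.$$

**Lemma 3.** *For every $i$, $\displaystyle\Delta_i\le\frac2\delta\sum_{c\ne0}\big(G_i^c+2(T^c\Delta)_i\big)$.*

**Lemma 4.** $\|\omega G^c\|\le C_L\|\omega\nabla f\|$.

**Lemma 5.** $\|\omega T^cZ\|\le(4\kappa L^{-1/2}+C_L\varepsilon)\|\omega Z\|$.

**Lemma 6.** *Let $J$ be a final segment of the sites on which $\omega=1$. If $f$ depends only on $X_J$ and $F=\mathbb E[f\,|\,X_{J^c}]$, then $\|\omega\nabla F\|\le2K(B+1)\sqrt{\operatorname{Var}f}$.*

*Proof of Theorems 1 and 2.* Choose $L$ with $4\kappa L^{-1/2}\le\delta^2/16$, and then put $\eta=\min\{1,\delta^2/(16C_L)\}$. Suppose that $\varepsilon\le\eta$. There are fewer than $1/\delta$ shifts, so Lemmas 3–5 give
$$\|\omega\Delta\|\le2C_L\delta^{-2}\|\omega\nabla f\|+\tfrac12\|\omega\Delta\|.$$
All these quantities are finite. Hence
$$\|\omega\Delta\|\le4C_L\delta^{-2}\|\omega\nabla f\|.\tag{5}$$
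Taking $\omega=1$ and using (3) and Lemma 1 proves Theorem 2.

For Theorem 1, give a site at time $t$ the weight $H$ if $t\le0$, the weight $H^{1-t/m}$ if $0\le t\le m$, and the weight $1$ if $t\ge m$. Across a lag $k$, the ratio of weights lies between $1$ and $H^{\min(k,m)/m}$. The block Toeplitz bound in the proof of Lemma 2 gives $\varepsilon\le\mathcal E(m,H)\le\eta$.

Let $J$ consist of the sites at times $t\ge m$, and let $f$ and $F$ be as in Lemma 6. Their conditional expectations given the times $t\le0$ agree. Applying (3) and (5) to $F$, and then Lemma 6, we obtain
$$\operatorname{Var}\big(\mathbb E[f\,|\,X(t),t\le0]\big)\le H^{-2}\big(4C_L\delta^{-2}\big)^2\|\omega\nabla F\|^2\le (C/H)^2\operatorname{Var}f.$$
Thus $\operatorname{Cov}(f,g)\le(C/H)\sqrt{\operatorname{Var}f\operatorname{Var}g}$ whenever $g$ depends on times $t\le0$. For fixed $f,g$ depending on finitely many coordinates, Lemma 1 transfers this inequality to the stationary process. Such functions are dense in the two $L^2$ spaces, so $\rho(m)\le C/H$.

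For fixed $H$, dominated convergence gives $\mathcal E(m,H)\to0$. Since $H$ is arbitrary, part 1 follows.

For part 2, summation by parts gives
$$\mathcal E(m,H)\le\sum_{r=1}^m\big(H^{r/m}-H^{(r-1)/m}\big)\tau(r).$$
Take $H=c_1m^\gamma$ with $c_1=\eta/(2^{\gamma+1}c_0)$, and split the sum at $m^{3/4}$ and $m/2$. For large $m$, it is at most
$$c_0\big(H^{m^{-1/4}}-1\big)+c_0H^{1/2}m^{-3\gamma/4}+\eta/2.$$
The first two terms tend to zero. Small $m$ are covered by $\rho(m)\le1$.

For part 3, use $\mathcal E(m,H)\le B(H^{d/m}-1)$. ∎

### A. Detailed Proofs

Let $\mathcal G_j$ be generated by the first $j$ rounds of Algorithm 1. We say that the *arrow* $s\to j$ occurs in $D_i$ if $j$ joins $D_i$ with parent $s$. Its *head* is $j$ and its *weight* is $\Gamma_{sj}$. The weight of a collection of arrows is the product of their weights. Every site of $D_i$ is reached from $i$ by a unique path of arrows, which we call its *line*.

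**Lemma 7.** *Prescribe a collection of arrows, each in a specified cluster, with weight $W$ and all heads at least $j_0$.*

1. *If the heads are distinct, the arrows all occur with probability at most $W$, given $\mathcal G_{j_0-1}$.*
2. *If two arrows in different clusters share a head, and the heads are otherwise distinct, this probability is at most $W/\delta$.*
3. *If there are $r$ arrows with distinct heads, they all occur with probability at most $\delta^{-r}W$, given $X$.*

*Proof.* Given $\mathcal G_{j-1}$, the arrow $s\to j$ occurs in $D_i$ with probability at most $\Gamma_{sj}$, by the choice of $\sigma$ and of the parent. Each value of $X_j$ has conditional probability at least $\delta$. Given $X_j$ as well, the probability is therefore at most $\Gamma_{sj}/\delta$.

Given $\mathcal G_{j-1}$ and $X_j$, different clusters are updated independently. Thus $s\to j$ and $s'\to j$ occur in two different clusters with probability at most $\Gamma_{sj}\Gamma_{s'j}/\delta$, given $\mathcal G_{j-1}$. Successive conditioning proves parts 1 and 2.

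Step 1 of the algorithm uses only $X_{<j}$. We may therefore draw all of $X$ first and perform the other steps afterwards. This proves part 3. ∎

Put $\chi=B/(1-\theta)$. By Lemma 2, the paths starting at a given site, including the empty path, have total weight at most $\chi$. In particular, $\mathbb E|D_i|\le\chi$.

*Proof of Lemma 3.* Fix $i$, a prefix $x$ and letters $a\ne b$. Use the shift $b-a$, and condition throughout on $X_{<i}=x$ and $X_i=a$. Write $D=D_i$, $D^*=D_i^*$, $Y=Y^i$ and $\mathcal B=\{|D|>L\}$. By (4),
$$M_i(x,a)-M_i(x,b)=\mathbb E[f(X)-f(Y)].\tag{6}$$

The growth probabilities of $D$ depend only on its current sites. Hence the martingale $h_j=\mathbb P(\mathcal B\,|\,\mathcal G_j)$ is a function of $D\cap[i,j]$. This function is increasing, as one sees by growing two nested sets with common uniform variables. Its initial value $h_i$ is a constant that does not depend on $x,a,b$, and $h_i\le\chi/L\le1/2$.

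For $j>i$, write $h_j=h_j^0+(h_j^1-h_j^0)\mathbf 1\{j\in D\}$. Here $h_j^0\le h_j^1$ are the $\mathcal G_{j-1}$-measurable values obtained by excluding and including $j$. Since $M_j=M_j(X)$ is also a $\mathcal G_j$-martingale,
$$\mathbb E[f(X)\mathbf 1_{\mathcal B}]-h_iM_i(x,a)=\sum_{j>i}\mathbb E\big[(M_j-M_{j-1})(h_j^1-h_j^0)\mathbf 1\{j\in D\}\big].$$
If $D$ has more than $L$ sites before $j$, then $h_j^0=h_j^1=1$. We may thus replace $D$ by $D^*$ in the sum. On $\{j\in D^*\}$ we have $0\le h_j^1-h_j^0\le h_j$. It follows that
$$\big|\mathbb E[f(X)\mathbf 1_{\mathcal B}]-h_iM_i(x,a)\big|\le\sum_{j>i}\mathbb E\big[\Delta_jh_j\mathbf 1\{j\in D^*\}\big]\le R(a,b),$$
where $R(a,b)=\mathbb E[\mathbf 1_{\mathcal B}\sum_{j\in D^*}\Delta_j]$. By the symmetry of (4), also
$$\big|\mathbb E[f(Y)\mathbf 1_{\mathcal B}]-h_iM_i(x,b)\big|\le R(b,a).$$
Substituting in (6) gives
$$(1-h_i)|M_i(x,a)-M_i(x,b)|\le\mathbb E\big[|f(X)-f(Y)|\mathbf 1_{\mathcal B^c}\big]+R(a,b)+R(b,a).$$
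Removing the conditioning on $X_i$ costs at most a factor $1/\delta$. The three terms are therefore at most $G_i^{b-a}/\delta$, $(T^{b-a}\Delta)_i/\delta$ and $(T^{a-b}\Delta)_i/\delta$. Maximizing over $a,b$ proves the lemma. ∎

*Proof of Lemma 4.* Changing $X$ into $Y^i$ one site at a time gives
$$|f(X)-f(Y^i)|\le\sum_{j\in D_i}\nabla_jf(Y^i_{<j},X_{\ge j}).$$
When $|D_i|\le L$, its arrows form a tree $\mathcal T$ rooted at $i$ with at most $L$ sites. Each configuration on the right agrees with $X$ outside $\mathcal T$. By Lemma 7, a given tree has probability at most $\delta^{-L}W(\mathcal T)$ given $X$, where $W(\mathcal T)$ is its weight.

By Lemma 2, for every nonnegative function $g$,
$$\mathbb E\Big[\sum_{z:\ z=X\text{ outside }\mathcal T}g(z)\,\Big|\,\mathcal F_{i-1}\Big]\le(qK)^L\,\mathbb E[g(X)\,|\,\mathcal F_{i-1}].$$
Indeed, each $z$ arises from at most $q^L$ values of $X$, each at most $K^L$ times as likely as $z$.

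A tree containing $j$ consists of a path from $i$ to $j$ and at most $L$ further arrows, which can be attached one at a time. The choices for each further arrow have total weight at most $LB$. Therefore
$$\sum_{\mathcal T\ni j}W(\mathcal T)\le(1+LB)^L\sum_{r=0}^L(\Gamma^r)_{ij}.$$
Since $\omega_i(\Gamma^r)_{ij}=(\Gamma_\omega^r)_{ij}\omega_j$, these estimates give
$$\omega_iG_i^c\le\Big(\frac{qK(1+LB)}{\delta}\Big)^L\sum_{r=0}^L\sum_j(\Gamma_\omega^r)_{ij}\,\mathbb E[\omega_j\nabla_jf\,|\,\mathcal F_{i-1}].$$
Take the $L^2$ norm for each $i$, using the triangle inequality and conditional Jensen. Then take the Euclidean norm over $i$, using $\|\Gamma_\omega\|_2\le B+1$. ∎

To prove Lemma 5, we first estimate the overlap of two clusters.

**Lemma 8.** *There is a deterministic nonnegative matrix $Q$ with $\|Q\|_2\le\kappa$ such that, for $i<j$,*
$$\mathbb E\big[\,|D_i\cap D_j|\,|D_j|\,\big|\,\mathcal G_{j-1}\big]\le\sum_{s\in D_i,\ s<j}Q_{sj}.$$
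*Moreover, $\mathbb E[|D_j|^2\,|\,\mathcal G_{j-1}]\le\kappa$.*

*Proof.* Take $w\in D_i\cap D_j$ and $z\in D_j$. We associate three paths with this pair.

- Let $P_1$ be the line of $w$ in $D_j$.
- On the line of $w$ in $D_i$, let $s$ be the last site before $j$, and let $y$ be the first site that lies on $P_1$. Let $P_2$ be the part from $s$ to $y$.
- Let $P_3$ be the part of the line of $z$ in $D_j$ that starts at its last visit to $P_1\cup P_2$. Such a visit exists because $j\in P_1$.

The paths determine $(w,z)$. All their heads are at least $j$, and only $y$ can be a head twice, once in each cluster. By Lemma 7, a prescribed triple of paths has conditional probability at most $1/\delta$ times its weight. It can occur only if $s\in D_i$, which is a $\mathcal G_{j-1}$-measurable event.

Suppose that $P_2$ has $r_1$ arrows, and that $P_1$ has $r_2$ arrows before $y$ and $r_3$ after it. The path $P_3$ has at most $r_1+r_2+r_3+1$ possible starting sites, and summing from each contributes at most $\chi$. Summing over the last $r_3$ arrows of $P_1$ contributes at most $B\theta^{r_3}$. The remaining sum is at most $\sum_y(\Gamma^{r_1})_{sy}(\Gamma^{r_2})_{jy}$. We may therefore take
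$$Q=\frac{\chi B}{\delta}\sum_{r_1,r_2,r_3\ge0}(r_1+r_2+r_3+1)\,\theta^{r_3}\,\Gamma^{r_1}(\Gamma^{\mathsf T})^{r_2}.$$
Since $r_1+r_2+r_3+1\le(r_1+1)(r_2+1)(r_3+1)$, Lemma 2 gives $\|Q\|_2\le\chi B^3/(\delta(1-\theta)^6)=\kappa$.

For the last claim, use only $P_1$ and $P_3$. The same count gives $\sum_r(r+1)B\theta^r\chi\le\kappa$. ∎

*Proof of Lemma 5.* We first treat $\omega=1$. Put $g=T^cZ$, so that $g_i\ge0$ is $\mathcal F_{i-1}$-measurable. Define
$$S_s=\sum_ig_i\mathbf 1\{s\in D_i\},\qquad S'_s=\sum_ig_i\mathbf 1\{s\in D_i,\ |D_i|>L\},$$
$$U=\sum_{i\le j}\mathbb E\big[g_ig_j\,|D_i\cap D_j|\,|D_j|\big].$$
Expanding the squares, and using $|D_j|\ge1$ and $\mathbf 1\{|D_j|>L\}\le|D_j|/L$, gives
$$\|S\|^2\le2U,\qquad\|S'\|^2\le2U/L.\tag{7}$$
In each term of $U$, the factor $g_ig_j$ is $\mathcal G_{j-1}$-measurable. Lemma 8 therefore yields
$$U\le\kappa\|g\|^2+\mathbb E\sum_{s,j}S_sQ_{sj}g_j\le2\kappa\|S\|\|g\|.$$
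The last step uses $g\le S$, which holds because $i\in D_i$. Together with (7), this gives successively
$$\|S\|\le4\kappa\|g\|,\qquad U\le8\kappa^2\|g\|^2,\qquad\|S'\|\le4\kappa L^{-1/2}\|g\|.$$
By the definition of $T^c$,
$$\|g\|^2=\sum_i\mathbb E[g_i(T^cZ)_i]\le\sum_s\mathbb E[S'_sZ_s]\le\|S'\|\|Z\|.$$
Hence
$$\|T^cZ\|\le4\kappa L^{-1/2}\|Z\|.\tag{8}$$

Now consider general weights. The line of a site of $D_i^*$ has at most $L$ arrows. By Lemma 7,
$$\mathbb P(j\in D_i^*\,|\,X)\le\delta^{-L}\sum_{r=0}^L(\Gamma^r)_{ij}.$$
For $j\ge i$, write $\omega_i=\omega_j+(\omega_i/\omega_j-1)\omega_j$, where both terms are nonnegative. Then
$$\omega_i(T^cZ)_i\le(T^c(\omega Z))_i+\delta^{-L}\sum_{r=1}^L\sum_j(\Gamma_\omega^r-\Gamma^r)_{ij}\,\mathbb E[\omega_jZ_j\,|\,\mathcal F_{i-1}].$$
Apply (8) to the first term. Estimate the second as at the end of the proof of Lemma 4, using $\|\Gamma_\omega^r-\Gamma^r\|_2\le r(B+1)^{r-1}\varepsilon$. ∎

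*Proof of Lemma 6.* Fix $X_{J^c}=x$, and write $\mathbb E_x$ for the conditional expectation. For each $i\notin J$, choose $x^i$, agreeing with $x$ outside $i$, with $\nabla_iF(x)\le2|F(x^i)-F(x)|$. The likelihood ratio of $X_J$ under $x^i$ and under $x$ is
$$\ell_i=\prod_{j\in J}(1+\xi_{ij}),\qquad|\xi_{ij}|\le\Gamma_{ij}/\delta,\qquad\mathbb E_x[\xi_{ij}\,|\,\mathcal F_{j-1}]=0.$$
Its partial products are at most $e^{B/\delta}$. Thus $\ell_i-1$ is a sum of martingale differences, the one at $j$ being bounded by $K\Gamma_{ij}$.

Let $(b_i)_{i\notin J}$ be a real unit vector. Orthogonality of martingale differences, and the fact that $\omega=1$ on $J$, give
$$\mathbb E_x\Big(\sum_ib_i\omega_i(\ell_i-1)\Big)^2\le K^2\sum_{j\in J}\Big(\sum_i|b_i|(\Gamma_\omega)_{ij}\Big)^2\le K^2(B+1)^2.$$
Since $f$ depends only on $X_J$, we have $F(x^i)-F(x)=\mathbb E_x[(f-F(x))(\ell_i-1)]$. Cauchy–Schwarz and maximization over $b$ yield
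$$\sum_{i\notin J}\omega_i^2(F(x^i)-F(x))^2\le K^2(B+1)^2\operatorname{Var}(f\,|\,X_{J^c}=x).$$
Average over $x$, and note that $\nabla_iF=0$ for $i\in J$. ∎

## VII. Examples

We first consider one node with letters $\pm1$ and
$$\mathbb E[X(t)\,|\,\text{past}]=\sum_{k\ge1}a_kX(t-k),\qquad a_k\ge0,\quad\sum_ka_k=\theta<1.\tag{9}$$
Here $A(k)=a_k$ and $\delta=(1-\theta)/2$.

**Proposition 1.** *The process (9) satisfies $\rho(m)\ge c(\theta)\sum_{k=2m}^{3m}a_k$, with $c(\theta)>0$. If $\limsup_kka_k^2=\infty$, then $\beta(m)=1$ for every $m$.*

Thus $a_k\asymp k^{-1-\gamma}$ gives $\rho(m)\asymp m^{-\gamma}$, and Theorem 1 has the optimal order. The second statement applies when $a_{8^r}=2^{-r-1}$ for $r\ge1$ and the other coefficients vanish. Hence the conclusion of Theorem 1 cannot be replaced by $\beta(m)\to0$.

*Proof.* The mean is zero. The covariances satisfy $R(0)=1$ and $R(k)=\sum_ra_rR(k-r)$ for $k\ge1$. If $\mu=\inf_kR(k)$ were negative, this would give $\mu\ge\theta\mu$, which is impossible. So $0\le R\le1$ and $R(k)\ge a_k$.

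By Theorem 2, a sum of $r$ distinct letters has variance at most $Cr$. Consider the sums over $-2m<t\le0$ and over $m\le t<3m$. Every lag in $[2m,3m]$ occurs at least $m$ times between these intervals. The covariance of the sums is therefore at least $m\sum_{k=2m}^{3m}a_k$, which proves the first claim.

For $k\ge m$, put $\Phi_k=\sum_{t=m}^kX(t)X(t-k)$. Under the joint law of past and future, its mean is at least $(k-m+1)a_k$, and its variance is $O(k)$ by Theorem 2. Under the product law, its mean is zero and its variance is
$$\sum_{s,t=m}^kR(t-s)^2\le\sum_{s,t=m}^kR(t-s)=O(k).$$
Along a sequence with $ka_k^2\to\infty$, Chebyshev's inequality distinguishes the two laws with error tending to zero. ∎

Next, we show that both norms in Assumption 1 are needed for a bound that is uniform in $|V|$.

**Proposition 2.** *Delete either inequality from Assumption 1. Then there are $\delta,c>0$ and $\theta<1$ such that, for every $m$, some process with memory one satisfies the remaining inequality with $B=1$ and has $\alpha(m)\ge c$.*

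*Proof.* To keep the spectral norm, take a ternary tree of depth $m$. The root draws a uniform letter at each time. Every other node copies its parent's previous letter with probability $1/2$, and otherwise draws a uniform letter. Then $\delta=1/(2q)$ and $\|\bar A\|_2=\sqrt3/2$. The leaves at time $m$ are a broadcast of the root's letter at time $0$.

Mossel [20] proved the following for broadcasting on a $b$-ary tree with copying probability $\lambda$. If $b\lambda>1$ and $q$ is large enough, the laws of level $m$ under two different root letters stay at total variation distance at least some $c'>0$ for all $m$. Here $b\lambda=3/2$, so for such a $q$ we get $\alpha(m)\ge c'/(2q)$.

To keep the row sums, take layers $0,\dots,m$ of sizes $N_r=16^{m-r}N$, with letters $\pm1$. Layer $0$ draws fair signs. A node in layer $r+1$ has conditional mean equal to eight times the previous average of layer $r$, clipped to $[-1/2,1/2]$. Then $\delta=1/4$, each influence from layer $r$ may be taken to be $8/N_r$, and $\|\bar A\|_\infty=1/2$.

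Let $\bar X_r$ be the average of layer $r$ at time $r$, and put $s_r=6^{r+1}/\sqrt{N_0}$. Take $N$ so large that $8s_m\le1/2$. Given $\bar X_r\ge s_r$, the conditional mean of $\bar X_{r+1}$ is at least $8s_r$. By Chebyshev's inequality, $\bar X_{r+1}<s_{r+1}$ then has probability at most
$$\frac1{4s_r^2N_{r+1}}=\frac14\Big(\frac49\Big)^{r+1}.$$
These bounds sum to at most $1/5$. Hence $\mathbb P(\bar X_m>0\,|\,\bar X_0\ge s_0)\ge4/5$, while $\mathbb P(\bar X_m>0)\le1/2$ by symmetry. By the central limit theorem, $\mathbb P(\bar X_0\ge s_0)$ is bounded below by a positive absolute constant for large $N$. ∎

Both chains forget their initial state exactly after $m+1$ steps, so all their nontrivial eigenvalues vanish. An eigenvalue bound alone therefore cannot give Theorem 1, even for memory one.

## VIII. Conclusion

We showed that a finite-alphabet process with transition probabilities bounded below is $\rho$-mixing whenever its total influence matrix has spectral radius below one. No condition on the tail of the memory is needed, the rate is optimal for power laws, and the trajectory satisfies a Poincaré inequality. The proof carries the disagreement recursion of [1] from eigenvalues to operator norms by controlling the overlap of pairs of clusters. It uses the lower bound on the transition probabilities throughout, and it does not cover unbounded counts or continuous time.
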